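\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the Convergence of NN-BCD for Model Compression:\\ One Inequality, One Curve, and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block coordinate descent (BCD) can train a neural network with low-rank or sparse weights. Li et al.\ showed that their algorithm for this task, NN-BCD, converges to a critical point. Their proof combines block-by-block subgradient estimates, the Kurdyka-\L{}ojasiewicz (K\L{}) inequality, and a localization argument. This paper gives a shorter proof that needs none of the three. First, one three-point inequality shows that a sweep of the algorithm lowers the objective at least as much as a proximal step. Then, by testing that proximal step along a single analytic curve, we bound the step lengths by a telescoping sum. The only geometric inputs are the closure properties of subanalytic sets and the curve selection lemma. The proof also covers discontinuous weight regularizers and infeasible initializations. One clause of the original theorem, convergence to a prescribed global minimizer, is false when read literally. We prove that the limit is a nearby global minimizer, and that the literal clause holds exactly for isolated minimizers.
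\end{abstract}

\section{Introduction}\label{sec:intro}
Low-rank approximation and weight pruning make a neural network (NN) cheaper to store, at the price of a nonsmooth and nonconvex training problem. \citet{li2023} treat both techniques through one penalized objective, which they minimize with the algorithm NN-BCD. Their main theorem states that the whole sequence of iterates converges to a critical point, and that the averaged squared subgradient norms decay at the rate $\mathcal{O}(1/K)$. Its proof follows the analysis of uncompressed networks by \citet{zeng2019}.

The proofs of such theorems that we know fall into three groups. (1) Trapping \citep{attouch2010,attouch2013,xu2013}: one proves sufficient decrease and a subgradient bound, applies the K\L{} inequality near a cluster point, and shows by induction that the iterates stay near that point. This is the route of \citet{zeng2019} and \citet{li2023}. (2) Uniformization \citep{bolte2014}: the induction is replaced by a study of the cluster set and a K\L{} inequality valid around all of it. This is the shortest earlier route known to us, and it remains in use \citep{tao2026}. (3) Value functions \citep{bolte2016,pauwels2016,latafat2019}: the K\L{} argument is run on an envelope of the objective.

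\textbf{Research Gaps.} Each route quotes a nonsmooth K\L{} theorem, such as that of \citet{bolte2007}, and must construct subgradients to apply it. For networks this is laborious, because the ReLU activation makes the coupling between blocks nonsmooth. The subgradients are then computed separately for each kind of block \citep{zeng2019,li2023,wang2026}. In addition, the K\L{} inequality is stated locally, and it relates two consecutive step lengths. Further arguments are needed to localize the iterates and to sum the resulting recursion.

This paper avoids these steps by comparing values of the objective. The \textbf{main contributions} are the following.
\begin{itemize}
\item We prove a three-point inequality for a full sweep of NN-BCD (Lemma~\ref{lem:three}). It is the only property of the algorithm that is used afterwards.
\item We bound each step by one term of a telescoping sum (Lemma~\ref{lem:step}), directly from curve selection and without quoting a K\L{} theorem.
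\item We deduce the convergence theorem under weaker hypotheses (Theorem~\ref{thm:main}), and determine exactly when its clause on global minimizers holds as written.
\end{itemize}
Section~\ref{sec:background} states the background facts. Section~\ref{sec:method} presents the problem, the algorithm, and the results. Section~\ref{sec:example} gives an example that delimits the theorem, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendices~\ref{app:three}--\ref{app:main}.

\section{Notation and Research Background}\label{sec:background}
Section~\ref{sub:notation} fixes the notation, and Section~\ref{sub:subanalytic} recalls subanalytic sets. The classical facts (F1)--(F3) below are the only results that the proof quotes.

\subsection{Notations}\label{sub:notation}
The Euclidean (Frobenius) norm of a matrix, or of a tuple of matrices, is written $\|\cdot\|$. The indicator $\chi_{\mathcal M}$ is $0$ on $\mathcal M$ and $+\infty$ elsewhere. Let $f$ be proper and lower semicontinuous (lsc), and let $x\in\dom f=\{f<+\infty\}$. A vector $g$ is a Fr\'echet subgradient at $x$ if $f(y)\ge f(x)+\langle g,y-x\rangle+o(\|y-x\|)$. The limiting subdifferential $\partial f(x)$ consists of the limits of Fr\'echet subgradients at points $x^k\to x$ with $f(x^k)\to f(x)$. We use Fermat's rule in the following form \citep[Theorem~10.1 and Exercise~10.10]{rockafellar1998}.
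\begin{itemize}
\item[(F1)] If $h$ is finite and convex and $x\in\dom f$ is a local minimizer of $f+h$, then $0\in\partial f(x)+\partial h(x)$.
\end{itemize}

\subsection{Subanalytic Sets}\label{sub:subanalytic}
We say \emph{definable} for globally subanalytic. A set is subanalytic if and only if its intersection with every bounded box is definable. Semi-algebraic sets are definable, and graphs of real analytic functions on $\R^d$ are subanalytic. For the next two facts, see \citet{dries1996}, \citet[Section~2]{bolte2007}, and \citet{valette2025}.
\begin{itemize}
\item[(F2)] Definable sets are closed under finite unions, complements, products, and projections. Hence a set described from definable sets by a first-order formula is definable.
\item[(F3)] (Curve selection.) If $T\subset\R^d$ is definable and $a$ lies in its closure, then some real analytic map $(-1,1)\to\R^d$ sends $0$ to $a$ and $(0,1)$ into $T$.
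\end{itemize}

\section{Methodology}\label{sec:method}
Sections~\ref{sub:problem} and~\ref{sub:algorithm} recall the objective and the algorithm of \citet{li2023}. Section~\ref{sub:convergence} states the two lemmas and the theorem.

\subsection{Problem Formulation}\label{sub:problem}
Take an $N$-layer network with inputs $V_0=X$, labels $y_1,\dots,y_n$, and activations $\sigma_i$, where $\sigma_N$ is the identity. Layer $i$ has four matrix variables: the output $V_i$, the pre-activation $U_i$, the weight $W_i$, and the compressed weight $W_i^{MC}$. The compression constraint requires $W_i^{MC}$ to lie in a set $\mathcal M_i$. Write $P$ for the tuple of all variables. Given $\gamma,\rho,\tau>0$, the objective is
\begin{align*}
\cL(P)&=\mathcal R_n(V_N)+\sum_{i=1}^N\Big[s_i(V_i)+(r_i+\chi_{\mathcal M_i})(W_i^{MC})\Big]+H(P),\\
H(P)&=\sum_{i=1}^N\Big[\frac\rho2\|U_i-W_iV_{i-1}\|^2+\frac\gamma2\|V_i-\sigma_i(U_i)\|^2+\frac\tau2\|W_i-W_i^{MC}\|^2\Big].
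\end{align*}
Here $\mathcal R_n(V_N)=\frac1n\sum_{j=1}^n\ell((V_N)_{:j},y_j)$ is the empirical risk, and $r_i,s_i$ are regularizers. We assume throughout that $\cL\not\equiv+\infty$ and that the following hold.
\begin{itemize}
\item[(A1)] The functions $\ell(\cdot,y_j),r_i,s_i$ are lsc with values in $[0,+\infty]$, the sets $\mathcal M_i$ are closed, and $s_i$ is convex for $i<N$.
\item[(A2)] Each $\sigma_i$ is Lipschitz on bounded sets.
\item[(A3)] The sets $\mathcal M_i$ and the graphs of $\ell(\cdot,y_j),r_i,s_i,\sigma_i$ are subanalytic.
\end{itemize}

\begin{remark}
These conditions follow from those used by \citet[Appendix~E]{li2023}, where the data are real analytic or semi-algebraic. We drop their requirements that $r_i$ and $s_N$ be convex and that the loss and regularizers be continuous on their domains. Closedness of $\mathcal M_i$ is needed there as well, since the K\L{} theorem they quote assumes a closed domain. Accordingly, a sparsity constraint means $\|W_i^{MC}\|_0\le\beta_i$, which is the set onto which their thresholding step projects.
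\end{remark}

\subsection{Neural Network BCD Algorithm}\label{sub:algorithm}
List the $m=4N$ blocks in the order in which NN-BCD updates them:
\[
P=(x_1,\dots,x_m)=(V_N,U_N,W_N,W_N^{MC},\ \dots,\ V_1,U_1,W_1,W_1^{MC}).
\]
Then $\cL(P)=H(P)+\sum_j f_j(x_j)$, where each $f_j$ is proper, lsc, and nonnegative. Fix $\alpha>0$. A \emph{sweep} $P\to P^+$ computes, for $j=1,\dots,m$,
\begin{equation}\label{eq:update}
x_j^+\in\argmin_z\Big\{\phi_j(z)+\frac{\alpha_j}{2}\|z-x_j\|^2\Big\},
\qquad \phi_j(z):=f_j(z)+H(x^+_{<j},z,x_{>j}).
\end{equation}

\textbf{Proximal blocks:} $\alpha_j=\alpha$ for $V_N$, for $U_i$ with $i<N$, and for every $W_i^{MC}$.

\textbf{Strongly convex blocks:} $\alpha_j=0$ for $V_i$ with $i<N$, for $U_N$, and for every $W_i$. In these cases $\phi_j$ is strongly convex with modulus at least $\gamma$, $\gamma+\rho$, and $\tau$, respectively.

Every subproblem is proper, lsc, and coercive, so it has a solution. Any solution may be chosen. NN-BCD starts from a point $P^0$ and performs the sweeps $P^{k-1}\to P^k$ for $k\ge1$.

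\subsection{Convergence Analysis}\label{sub:convergence}
\begin{definition}[Critical point and coercivity]
A point $P$ is \emph{critical} if $0\in\partial\cL(P)$. The function $\cL$ is \emph{coercive} if its sublevel sets are bounded.
\end{definition}

Put $\lambda=\min\{\alpha,\gamma,\tau\}/2$. The first lemma compares the outcome of a sweep with an arbitrary point $Q$. It is proved in Appendix~\ref{app:three}.

\begin{lemma}[Three-Point Inequality]\label{lem:three}
For every bounded set $B$ there is $C>0$ such that, for all $P,Q\in B$ and every sweep $P\to P^+$,
\begin{equation}\label{eq:three}
\cL(P^+)+\lambda\|Q-P^+\|^2\le\cL(Q)+C\,\|Q-P\|\,\|Q-P^+\|.
\end{equation}
\end{lemma}

Taking $Q\in\dom\cL$ shows that $\cL(P^+)$ is always finite. Taking $Q=P$ gives
\begin{equation}\label{eq:descent}
\cL(P^+)+\lambda\|P^+-P\|^2\le\cL(P).
\end{equation}
With $A=C^2/(4\lambda)$, the bound $Cab\le Aa^2+\lambda b^2$ gives
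\begin{equation}\label{eq:prox}
\cL(P^+)\le\cL(Q)+A\|Q-P\|^2\qquad(P,Q\in B).
\end{equation}
Thus a sweep does at least as well as a proximal step on the whole objective over $B$. Three-point inequalities for one convex proximal step are classical \citep{chen1993}, and bounds like \eqref{eq:prox} are familiar for composite gradient methods \citep{nesterov2013}. Here they hold for an entire nonconvex sweep with nonsmooth coupling.

The second lemma turns \eqref{eq:descent} and \eqref{eq:prox} into a bound on the length of a step. It is proved in Appendix~\ref{app:step}.

\begin{lemma}[Step Length Bound]\label{lem:step}
Let $\cL$ be coercive and let $c\in\R$. There are $\varepsilon>0$ and an integer $p\ge3$ with the following property. If a sweep satisfies $\cL(P)=c+t^p$ and $\cL(P^+)=c+t_+^p$ with $0\le t_+\le t<\varepsilon$, then
\begin{equation}\label{eq:step}
\cL(P)-\cL(P^+)\ge\tfrac14\,t^{2p-2}
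\qquad\text{and}\qquad
\sqrt\lambda\,\|P^+-P\|\le2p\,(t-t_+).
\end{equation}
\end{lemma}

The first bound is an inequality of \L{}ojasiewicz type, stated in function values. We prove it by passing a curve through nearly worst points of the level sets. This device comes from the proofs of the K\L{} inequality by \citet{kurdyka1998} and \citet{bolte2007}; see also the talwegs of \citet{bolte2010}. We rank points by their proximal value instead of their subgradients, so no chain rule is needed. Telescoping a root of the objective gap is the idea of \citet{lojasiewicz1963}, used for smooth descent methods by \citet{absil2005}.

The two lemmas give the main theorem, which is proved in Appendix~\ref{app:main}.

\begin{theorem}[Global Convergence of NN-BCD]\label{thm:main}
Let $\alpha,\gamma,\rho,\tau>0$ and let $\cL$ be coercive. Every NN-BCD sequence, whether or not $\cL(P^0)$ is finite, has the following properties.
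\begin{enumerate}
\item The values $\cL(P^k)$ decrease to a finite limit $\cL^*$.
\item The sequence has finite length and converges to a critical point $P^\infty$ with $\cL(P^\infty)=\cL^*$.
\item For each global minimizer $P^*$ there are $\delta_0,D,p>0$, independent of the sequence, such that if $\|P^0-P^*\|<\delta_0$, then $P^\infty$ is a global minimizer and
\[
\|P^\infty-P^*\|\le D\,\|P^0-P^*\|^{2/p}.
\]
All sequences started sufficiently near $P^*$ converge to $P^*$ itself if and only if $P^*$ is isolated among the global minimizers.
\item There are $g^k\in\partial\cL(P^k)$, $k\ge1$, with $\frac1K\sum_{k=1}^K\|g^k\|^2=\mathcal O(1/K)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statement]\label{rem:original}
\citet{li2023} also assume that the $r_i$ are coercive, which we do not need. Their third statement asserts convergence to $P^*$ itself with no isolation hypothesis. That assertion is false, and we do not prove it. Convergence to some global minimizer is the form found in \citet{attouch2010}. Their fourth statement does not specify $g^k$. Their proof bounds the subgradient of least norm, as ours does, and an arbitrary choice fails. Section~\ref{sec:example} exhibits both failures.
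\end{remark}

Compared with the route of \citet{bolte2014}, Lemma~\ref{lem:three} replaces three separate verifications: sufficient decrease, the subgradient bound, and continuity of the values along convergent subsequences. Lemma~\ref{lem:step} replaces the K\L{} theorem, its uniformization, and the recursion between consecutive steps. Its hypothesis concerns the value of $\cL$ and not the location of $P$, so cluster sets and trapping never arise. No machinery is added in exchange, since (F2) and (F3) already underlie the K\L{} theorem that the earlier proofs quote.

\section{Example}\label{sec:example}
One small network justifies both claims of Remark~\ref{rem:original}. Take $N=n=1$, $X=(1,1)^\top$, $y_1=1$, the squared loss, $r_1=\frac14\|\cdot\|_1$, $s_1=0$, and no constraint. Let $\gamma=\rho=2$ and $\tau=4$. Writing $P=(v,u,w,z)\in\R\times\R\times\R^2\times\R^2$, we have
\[
\cL(P)=(v-1)^2+(v-u)^2+(u-w_1-w_2)^2+2\|w-z\|^2+\tfrac14\|z\|_1 .
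\]
Both $r_1$ and $\cL$ are convex, continuous, semi-algebraic, and coercive, so every hypothesis of \citet{li2023} holds. Consider the points
\[
v=\tfrac78,\qquad u=\tfrac34,\qquad w=z+\big(\tfrac1{16},\tfrac1{16}\big),\qquad z=\big(a,\tfrac12-a\big),\qquad 0\le a\le\tfrac12 .
\]
At each of them the derivatives in $v,u,w$ vanish, and the subdifferential in $z_i$ is $-\frac14+\frac14\partial|z_i|$, which contains $0$. They are therefore global minimizers. The set of minimizers is convex, so it has no isolated point.

By \eqref{eq:descent}, NN-BCD never moves from a global minimizer. Hence no minimizer attracts all nearby initializations. Moreover, the constant sequence at $a=0$ admits subgradients of norm $\frac12$, so the fourth statement fails for an arbitrary choice of $g^k$.

\section{Conclusion}\label{sec:conclusion}
The convergence of NN-BCD follows from one inequality for a sweep and one application of curve selection. Subgradients enter only at the end, to express the conclusions. Lemma~\ref{lem:step} and Theorem~\ref{thm:main} use the algorithm only through \eqref{eq:three}, so they apply to any method that satisfies this inequality.

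\appendix
\bigskip
\noindent The appendices contain the following material.
\begin{itemize}
\item Appendix~\ref{app:three}: Proof of Lemma~\ref{lem:three}.
\item Appendix~\ref{app:step}: Proof of Lemma~\ref{lem:step}.
\item Appendix~\ref{app:main}: Proof of Theorem~\ref{thm:main}.
\item Appendix~\ref{app:variants}: Additional variants, which the theorem does not need.
\end{itemize}

\section{Proof of Lemma~\ref{lem:three}}\label{app:three}
\begin{proof}
We may assume that $Q=(q_1,\dots,q_m)\in\dom\cL$.

\textbf{One block.} For every $q_j\in\dom f_j$,
\begin{equation}\label{eq:block}
\phi_j(x_j^+)-\phi_j(q_j)\le\alpha\|q_j-x_j\|\,\|q_j-x_j^+\|-\lambda\|q_j-x_j^+\|^2 .
\end{equation}
For a strongly convex block, this is quadratic growth around the minimizer $x_j^+$. For a proximal block, \eqref{eq:update} bounds the left side by
\[
\frac\alpha2\big(\|q_j-x_j\|^2-\|x_j^+-x_j\|^2\big)=\alpha\langle q_j-x_j,\,q_j-x_j^+\rangle-\frac\alpha2\|q_j-x_j^+\|^2 .
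\]
Since $\phi_j\ge0$ and $H$ is continuous, \eqref{eq:block} with one fixed $q_j$ also shows, successively for $j=1,\dots,m$, that $x_j^+$ stays bounded as $P$ ranges over $B$.

\textbf{All blocks.} Pass from $Q$ to $P^+$ through the points $Z_j=(x^+_{\le j},q_{>j})$, so that $Z_0=Q$ and $Z_m=P^+$. Then
\begin{equation}\label{eq:hybrid}
\cL(Z_j)-\cL(Z_{j-1})=\phi_j(x_j^+)-\phi_j(q_j)+D_j,
\end{equation}
where
\[
D_j=H(x^+_{\le j},q_{>j})-H(x^+_{<j},q_j,q_{>j})-H(x^+_{\le j},x_{>j})+H(x^+_{<j},q_j,x_{>j}).
\]
The function $H$ is a polynomial in the entries of the blocks and of the $\sigma_i(U_i)$. By (A2), it is therefore a finite sum of products $a(x_{\le j})\,b(x_{>j})$ with $a$ and $b$ Lipschitz on bounded sets. Such a product contributes
\[
\big[a(x^+_{<j},x_j^+)-a(x^+_{<j},q_j)\big]\cdot\big[b(q_{>j})-b(x_{>j})\big]
\]
to $D_j$. Hence $|D_j|\le M\|q_j-x_j^+\|\,\|Q-P\|$ for all $j$, with a constant $M=M(B)$. Summing \eqref{eq:hybrid} and using \eqref{eq:block} gives
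\[
\cL(P^+)-\cL(Q)\le(\alpha+M)\,\|Q-P\|\sum_{j=1}^m\|q_j-x_j^+\|-\lambda\|Q-P^+\|^2 .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:three} holds with $C=(\alpha+M)\sqrt m$.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
If $t=0$, then $P^+=P$ by \eqref{eq:descent}, and \eqref{eq:step} holds. We may thus assume that $\cL-c$ takes arbitrarily small positive values, since otherwise $p=3$ and a small $\varepsilon$ leave only this case.

\textbf{The curve.} The set $S=\{\cL\le c+1\}$ is bounded. All terms of $\cL$ are nonnegative and hence bounded on $S$. The graph of $\cL|_S$ is therefore described by bounded portions of the sets in (A3), and it is definable by (F2). Take $A$ from \eqref{eq:prox} with $B=S$, and define the Moreau envelope
\[
E(P)=\inf_{Q\in S}\big\{\cL(Q)+A\|Q-P\|^2\big\}\qquad(P\in S).
\]
Then $0\le\cL(P^+)\le E(P)\le\cL(P)$. Collect the points at which $E$ is almost maximal on their level:
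\[
T=\big\{(Z,e)\in S\times(0,1]:\ \cL(Z)=c+e,\ \ E(P)\le E(Z)+e^2\text{ whenever }\cL(P)=c+e\big\}.
\]
This set is bounded, and it is definable by (F2). It has a point for every value $e\in(0,1]$ of $\cL-c$, so its closure contains a point with $e=0$. By (F3), there is an analytic curve $(\Gamma(u),e(u))$ with $e(0)=0$ that lies in $T$ for $u>0$.

Write $e(u)=u^\nu h(u)$ with $\nu\ge1$, $h$ analytic, and $h(0)>0$. The map $u\mapsto u\,h(u)^{1/\nu}$ has an increasing analytic inverse near $0$, so we may reparametrize by $t^3=u\,h(u)^{1/\nu}$. Then $e=t^p$ with $p=3\nu$, and $\Gamma$ is analytic in $t$ with $\Gamma'(0)=0$. Hence there is $\varepsilon\in(0,\frac12]$ such that
\[
(\Gamma(t),t^p)\in T\quad\text{and}\quad A\|\Gamma(t)-\Gamma(t')\|^2\le\tfrac12(t-t')^2\qquad\text{for }t,t'\in(0,\varepsilon).
\]

\textbf{The decrease.} Let $\cL(P)=c+t^p$ with $0<t<\varepsilon$, and put $t'=t-t^{p-1}\in(0,t)$. Use the definition of $T$, and then the competitor $Q=\Gamma(t')$ in $E(\Gamma(t))$:
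\[
\cL(P^+)\le E(P)\le E(\Gamma(t))+t^{2p}\le c+(t')^p+\tfrac12t^{2p-2}+t^{2p}.
\]
Here $(t')^p\le t^{p-1}t'=t^p-t^{2p-2}$ and $t^{2p}\le\frac14t^{2p-2}$. Therefore $\Delta:=\cL(P)-\cL(P^+)\ge\frac14t^{2p-2}$.

\textbf{The step length.} It follows that
\[
\Delta=t^p-t_+^p\le p\,t^{p-1}(t-t_+)\le2p\sqrt\Delta\,(t-t_+).
\]
Together with \eqref{eq:descent}, this gives $\sqrt\lambda\,\|P^+-P\|\le\sqrt\Delta\le2p\,(t-t_+)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Statement 1.} The values $\cL(P^k)$ are nonnegative, finite for $k\ge1$, and nonincreasing by \eqref{eq:descent}.

\textbf{Statement 2.} Apply Lemma~\ref{lem:step} with $c=\cL^*$, and put $t_k=(\cL(P^k)-c)^{1/p}$. As soon as $t_{k_0}<\varepsilon$, the second bound in \eqref{eq:step} telescopes:
\begin{equation}\label{eq:length}
\sum_{k\ge k_0}\|P^{k+1}-P^k\|\le\frac{2p}{\sqrt\lambda}\,t_{k_0}.
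\end{equation}
So $P^k$ converges to some $P^\infty$. Let $B$ be an open ball containing the sequence and its limit. Lower semicontinuity and a passage to the limit in \eqref{eq:prox} give
\[
\cL(P^\infty)\le\cL^*\le\cL(Q)+A\|Q-P^\infty\|^2\qquad(Q\in B).
\]
Thus $0$ is a Fr\'echet subgradient at $P^\infty$, and the choice $Q=P^\infty$ gives $\cL(P^\infty)=\cL^*$.

\textbf{Statement 3.} Now take $\varepsilon$, $p$, and $t_k$ for $c=\min\cL$. Take $C$ and $A$ for the closed unit ball around $P^*$, and let $\delta=\|P^0-P^*\|\le1$. Since $\cL(P^1)\ge c$, inequalities \eqref{eq:three} and \eqref{eq:prox} with $Q=P^*$ give
\[
\|P^1-P^*\|\le C\delta/\lambda,\qquad t_1^p\le A\delta^2 .
\]
If $A\delta^2<\varepsilon^p$, then \eqref{eq:step} applies to every sweep from $P^1$ on. Its first bound forces $t_k\to0$, because $\cL(P^k)-\cL(P^{k+1})\to0$. Hence $\cL(P^\infty)=\cL^*=\min\cL$. Its second bound gives \eqref{eq:length} with $k_0=1$, so
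\[
\|P^\infty-P^*\|\le\frac{C\delta}{\lambda}+\frac{2p}{\sqrt\lambda}(A\delta^2)^{1/p}\le D\,\delta^{2/p},
\qquad D=\frac C\lambda+\frac{2pA^{1/p}}{\sqrt\lambda}.
\]
If $P^*$ is isolated among the global minimizers, this forces $P^\infty=P^*$ for small $\delta$. Otherwise there are other global minimizers arbitrarily near $P^*$, and a sequence started at one of them is constant by \eqref{eq:descent}.

\textbf{Statement 4.} Take $C$ for the ball $B$ of Statement~2, and put $d_k=\|P^k-P^{k-1}\|$. By \eqref{eq:three} and the triangle inequality, $P^k$ minimizes
\[
Q\mapsto\cL(Q)+Cd_k\|Q-P^k\|+C\|Q-P^k\|^2
\]
over $B$. By (F1), some $g^k\in\partial\cL(P^k)$ has $\|g^k\|\le Cd_k$. Summing \eqref{eq:descent} then gives
\[
\frac1K\sum_{k=1}^K\|g^k\|^2\le\frac{C^2}{K}\Big(d_1^2+\frac{\cL(P^1)-\cL^*}{\lambda}\Big).\qedhere
\]
\end{proof}

\section{Additional Variants}\label{app:variants}
The appendices of \citet{li2023} describe two alternative updates, and they use the regularity of the data through the K\L{} property. The argument above adapts to each of these settings.

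\textbf{Prox-linear update of $V_N$.} Suppose that $s_N$ is convex, that $\nabla\mathcal R_n$ is $L_R$-Lipschitz, and that $\mu=\alpha+(\gamma-L_R)/2>0$. In the first update $x\to x^+$, replace $\mathcal R_n$ by its linearization at $x$. This subproblem is $(\alpha+\gamma)$-strongly convex. Add its quadratic growth inequality to
\[
\mathcal R_n(x^+)-\mathcal R_n(q)-\langle\nabla\mathcal R_n(x),x^+-q\rangle\le L_R\|q-x\|\,\|q-x^+\|+\frac{L_R}2\|q-x^+\|^2 .
\]
The result is \eqref{eq:block} with $\alpha+L_R$ and $\min\{\lambda,\mu\}$ in place of $\alpha$ and $\lambda$. The rest of the proof is unchanged.

\textbf{Tensor train cores as a block.} If the block $W_i^{MC}$ is replaced by its tuple of cores, then $H$ is still a polynomial in the blocks and the $\sigma_i(U_i)$. The theorem holds whenever $\cL$ is coercive in these variables.

\textbf{The K\L{} property in place of (A3).} Suppose that $\cL$ is coercive and continuous on its domain, and that it has the K\L{} property with a power desingularizing function at each point. A finite cover of the compact set $\{\cL=c\}$ gives $\kappa>0$ and $\theta\in[0,1)$ such that $\|g\|\ge\kappa(\cL(Q)-c)^\theta$ whenever $g\in\partial\cL(Q)$ and $\cL(Q)-c$ is positive and small.

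Let $e=\cL(P)-c>0$ be small, and let $Q$ minimize $\cL+2A\|\cdot-P\|^2$, with $S$, $A$, and $\Delta$ as in Appendix~\ref{app:step}. Then $\cL(P)-\cL(Q)\ge2A\|Q-P\|^2$, so $Q\in S$, and \eqref{eq:prox} gives
\[
\Delta\ge\tfrac12\big(\cL(P)-\cL(Q)\big)\ge A\|Q-P\|^2 .
\]
If $\cL(Q)\le c+e/2$, then $\Delta\ge e/4$. Otherwise the subgradient $4A(P-Q)\in\partial\cL(Q)$ gives $\Delta\ge\kappa^2(e/2)^{2\theta}/(16A)$. Choose $p\ge3$ with $1-1/p>\theta$. In both cases $\Delta\ge\frac14e^{2-2/p}$ for small $e$. This is the first bound in \eqref{eq:step}, and the rest follows as before.

\begin{thebibliography}{99}

\bibitem[Absil et~al.(2005)]{absil2005}
P.-A. Absil, R.~Mahony, and B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16(2):531--547, 2005.

\bibitem[Attouch et~al.(2010)]{attouch2010}
H.~Attouch, J.~Bolte, P.~Redont, and A.~Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka-\L{}ojasiewicz inequality. \emph{Math. Oper. Res.}, 35(2):438--457, 2010.

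\bibitem[Attouch et~al.(2013)]{attouch2013}
H.~Attouch, J.~Bolte, and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.

\bibitem[Bolte and Pauwels(2016)]{bolte2016}
J.~Bolte and E.~Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. \emph{Math. Oper. Res.}, 41(2):442--465, 2016.

\bibitem[Bolte et~al.(2007)]{bolte2007}
J.~Bolte, A.~Daniilidis, and A.~Lewis. The \L{}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17(4):1205--1223, 2007.

\bibitem[Bolte et~al.(2010)]{bolte2010}
J.~Bolte, A.~Daniilidis, O.~Ley, and L.~Mazet. Characterizations of \L{}ojasiewicz inequalities: Subgradient flows, talweg, convexity. \emph{Trans. Amer. Math. Soc.}, 362(6):3319--3363, 2010.

\bibitem[Bolte et~al.(2014)]{bolte2014}
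J.~Bolte, S.~Sabach, and M.~Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.}, 146:459--494, 2014.

\bibitem[Chen and Teboulle(1993)]{chen1993}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.}, 3(3):538--543, 1993.

\bibitem[Kurdyka(1998)]{kurdyka1998}
K.~Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48(3):769--783, 1998.

\bibitem[Latafat et~al.(2019)]{latafat2019}
P.~Latafat, A.~Themelis, and P.~Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. arXiv:1906.10053, 2019.

\bibitem[Li et~al.(2023)]{li2023}
C.~Li, J.~Chung, M.~Du, H.~Wang, X.~Zhou, and B.~Shen. On model compression for neural networks: Framework, algorithm, and convergence guarantee. arXiv:2303.06815, 2023.

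\bibitem[\L{}ojasiewicz(1963)]{lojasiewicz1963}
S.~\L{}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, pages 87--89. CNRS, 1963.

\bibitem[Nesterov(2013)]{nesterov2013}
Y.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 140:125--161, 2013.

\bibitem[Pauwels(2016)]{pauwels2016}
E.~Pauwels. The value function approach to convergence analysis in composite optimization. arXiv:1604.01654, 2016.

\bibitem[Rockafellar and Wets(1998)]{rockafellar1998}
R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem[Tao(2026)]{tao2026}
M.~Tao. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka-\L{}ojasiewicz framework. arXiv:2609.28306, 2026.

\bibitem[Valette(2025)]{valette2025}
G.~Valette. On subanalytic geometry. arXiv:2507.23622, 2025.

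\bibitem[van~den Dries and Miller(1996)]{dries1996}
L.~van~den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84(2):497--540, 1996.

\bibitem[Wang and Xu(2026)]{wang2026}
J.~Wang and R.~Y.~D. Xu. Splitting and alternating minimization methods for training orthogonal deep feedforward networks. arXiv:2611.14855, 2026.

\bibitem[Xu and Yin(2013)]{xu2013}
Y.~Xu and W.~Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. \emph{SIAM J. Imaging Sci.}, 6(3):1758--1789, 2013.

\bibitem[Zeng et~al.(2019)]{zeng2019}
J.~Zeng, T.~T.-K. Lau, S.-B. Lin, and Y.~Yao. Global convergence of block coordinate descent in deep learning. In \emph{Proc. 36th International Conference on Machine Learning}, PMLR 97, 2019.

\end{thebibliography}
\end{document}
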